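# A Missing Moment Is Worth an Intervention: Separation and Identifiability for Moment Causal Graphs without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A cause may change the mean of its effect but not the variance, or the variance but not the mean. Chikahara (2026) represented this by separate mean and variance causal graphs, gave identifiability conditions under Gaussian location-scale noise, and asked for a general theory covering higher moments. We develop such a theory with no functional form and no noise model. First, we give a sound and complete graphical criterion for when a conditional mean, variance or higher cumulant does not depend on a conditioning variable. Faithfulness to this criterion is generic. Second, we determine exactly what a faithful distribution identifies. If some parent of a variable leaves one of its moments unchanged, the data reveal as much about edge directions as an experiment on that variable would. Nothing further is identifiable. A sparsest-ordering rule recovers this information, and the criterion also yields causal conclusions under hidden confounding.

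## 1 Introduction

Conditional independence identifies a causal graph only up to Markov equivalence. To go further, causal discovery usually restricts the whole conditional law of each variable, for instance by assuming additive or location-scale noise. Chikahara [4] used such a restriction to identify a finer object: one graph for the causes of the means and another for the causes of the variances. We show that the difference between such graphs is itself a source of identifiability.

**Example 1.1.** Three proteins are linked by $X_1\to X_2\to X_3$ and $X_1\to X_3$. There is no conditional independence, so all six orderings are Markov equivalent. Suppose that $X_1$ changes the mean of $X_2$ but not its variance. Everything else is unrestricted. In particular, the skewness and tails of each variable may change with its parents, so no location-scale model need hold. Our results show that the whole graph is then generically identifiable. The analyst need not know in advance which moment is unaffected.

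The example raises a first question: *which moments of which conditional distributions does a family of moment graphs constrain?* The answer is not d-separation in each graph, because marginalizing and conditioning mix the moments. A second question follows: *how much of the graphs do these constraints identify?* Answering both gives a nonparametric form of the general identifiability theory proposed as future work in [4, Section 7].

The paper makes three contributions.

- **A complete separation criterion.** *Moment separation* characterizes the implied moment independences of every order (Theorem 3.5). Faithfulness to it is generic in a nonparametric class, and also among Gaussian and non-Gaussian heteroscedastic noise models (Theorem 3.7).
- **An exact identifiability theorem.** We characterize the moment graphs that observational data cannot distinguish (Theorem 3.8). The equivalence class is the one left by intervening separately on every variable with an unaffected moment.
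- **Recovery, also with hidden variables.** The sparsest orderings return exactly this class (Theorem 4.1). Under arbitrary hidden confounding, an unaffected moment excludes reverse causation, and an unaffected variance can certify that a regression is causal (Theorem 4.2).

## 2 Background to Causal Graphs and Cumulants

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$. A law is *Markov* to $G$ if its density is a product of *mechanisms* $p_j(x_j\mid x_{\mathrm{pa}(j)})$. A path is *active* given $S$ if its non-colliders lie outside $S$ and each collider is in $S$ or has a descendant there. Nodes joined by an active path are *d-connected*. For Markov laws, d-separation implies conditional independence [7].

Two DAGs have the same Markov laws if and only if they have the same skeleton and v-structures [17]. They are then *Markov equivalent*. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. If $G\neq G'$ are Markov equivalent, some covered edge of $G$ is reversed in $G'$ [5].

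The joint cumulant of $Y_1,\dots,Y_m$ is

$$
\kappa(Y_1,\dots,Y_m)=\sum_{\tau}(-1)^{|\tau|-1}(|\tau|-1)!\prod_{B\in\tau}\mathbb E\prod_{a\in B}Y_a, \tag{1}
$$

where $\tau$ runs over the partitions of $\{1,\dots,m\}$. It is multilinear, and it vanishes if its arguments split into two independent nonempty groups. We write $\kappa_k(Y)$ when all $k$ arguments equal $Y$. Thus $\kappa_1$ is the mean, $\kappa_2$ is the variance, and $\kappa_3,\kappa_4$ are the unstandardized skewness and excess kurtosis. Our moment graphs are defined through these quantities.

For $Z\subseteq N$, the law of total cumulance [3] states that

$$
\kappa_k(Y\mid X_Z)=\sum_{\tau}\kappa\big(\kappa_{|B|}(Y\mid X_N):B\in\tau\;\big|\;X_Z\big), \tag{2}
$$

where $\tau$ runs over the partitions of $\{1,\dots,k\}$.

## 3 Towards a General Theory of Moment Graphs

### 3.1 Moment Graphs and Their Models

Fix an order $K\ge1$.

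**Definition 3.1.** A *moment graph* $\mathcal G=(G^0,G^1,\dots,G^K)$ consists of a DAG $G^0=G$ and spanning subgraphs $G^1,\dots,G^K$. Write $\mathrm{pa}^k(j)$ for the parents of $j$ in $G^k$. The model $\mathcal P(\mathcal G)$ consists of all laws with a positive density and finite $K$-th moments that are Markov to $G$ and satisfy

$$
\kappa_k(X_j\mid X_{\mathrm{pa}(j)})=f_{j,k}(X_{\mathrm{pa}^k(j)}),\qquad j\in V,\ 1\le k\le K, \tag{3}
$$

for some functions $f_{j,k}$. A node $j$ is *marked* if it has a missing moment, that is, if $\mathrm{pa}^k(j)\ne\mathrm{pa}(j)$ for some $k$.

**Remark 3.2 (Relation to existing models).** If no node is marked, (3) is vacuous and we have an ordinary Bayesian network. The mean-variance heteroscedastic noise model (HNM) of [4] is

$$
X_j=m_j(X_{\mathrm{pa}^1(j)})+v_j(X_{\mathrm{pa}^2(j)})\,E_j, \tag{4}
$$

with independent standardized noises $E_j$. It satisfies (3) with $K=2$ and $G=G^1\cup G^2$. Unlike (4), Definition 3.1 lets the standardized residual depend on the parents.

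### 3.2 Moment Separation

Throughout, $i\ne j$, $S\subseteq V\setminus\{i,j\}$ and $Z=S\cup\{i\}$. For $1\le k\le K$, write

$$
j\perp_k i\mid S\quad\text{if }\kappa_k(X_j\mid X_Z)\text{ is almost surely a function of }X_S .
$$

This relation is not symmetric in $i$ and $j$. We write $j\perp_0 i\mid S$ for conditional independence.

**Definition 3.3.** An *$r$-twin* of $j$, for $1\le r\le K$, is a childless node added to $G$ with parent set $\mathrm{pa}^r(j)$. A *$k$-cluster* is a collection of twins of $j$ whose orders sum to $k$ and which cannot be split into two nonempty groups that are d-separated given $Z$. Orders may repeat.

For $k\ge1$, node $i$ is *$k$-connected* to $j$ given $S$ if one of the following holds:

- **(a)** $Z$ contains a descendant of $j$, and $i$ is d-connected to $j$ given $S$;
- **(b)** $Z$ contains no descendant of $j$, and $i$ is d-connected given $S$ to a member of some $k$-cluster.

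Otherwise $i$ is *$k$-separated* from $j$. For $k=0$, these terms mean d-connected and d-separated.

**Example 3.4.** Take $i\to u\to j$ and $Z=\{i\}$. If $u\to j$ lies in $G^1$, then $k$ copies of the $1$-twin form a cluster, so $i$ is $k$-connected to $j$ for every $k$.

If $u\to j$ lies only in $G^2$, then $i$ is $k$-connected to $j$ exactly for even $k$. Adding a new root $w$ as a mean parent of $j$ does not change this. Adding the further edge $w\to u$ joins the $1$-twin and the $2$-twin into a $3$-cluster. Then $X_i$ can affect the third cumulant of $X_j$, but still not its mean.

**Theorem 3.5 (Soundness and completeness).** *For $0\le k\le K$, the relation $j\perp_k i\mid S$ holds for every law in $\mathcal P(\mathcal G)$ if and only if $i$ is $k$-separated from $j$ given $S$.*

*Proof sketch.* Each term of (2) corresponds to a collection of twins, and it vanishes unless they form a cluster. This gives soundness (Appendix A). Completeness requires a model in which many paths act together without cancelling. We construct one in which the variables pass finite messages, conditioning forces groups of bits to agree, and a single rare event dominates the joint cumulant (Appendix B). ∎

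The criterion can be checked in time polynomial in $d$ and $k$. Indeed, a cluster containing a given twin is either that twin alone or the union of two smaller clusters joined by a d-connection at that twin. This gives a recursion over pairs (order of the twin, total order).

The criterion also covers interventions, since deleting the edges into $Z$ turns conditioning into intervening. For example, with $X_S$ clamped, setting $X_i$ preserves the mean of $X_j$ in every model exactly when no directed path from $i$ to $j$ avoiding $S$ *ends* with a mean edge.

### 3.3 Identifiability Results

We use one assumption, the analogue of ordinary faithfulness.

**Assumption 3.6 (Moment faithfulness).** The law $P$ lies in $\mathcal P(\mathcal G)$, and for $0\le k\le K$ the relation $j\perp_k i\mid S$ fails whenever $i$ is $k$-connected to $j$ given $S$. We then call $P$ *faithful* to $\mathcal G$.

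This is stronger than ordinary faithfulness. For instance, a linear Gaussian pair violates it when $K\ge2$, because the backward regression is homoscedastic. It is nevertheless generic in each of the following classes.

- **Nonparametric models $\mathcal R$.** Here $\mathcal G$ is arbitrary. The mechanisms satisfy (3), are positive and jointly continuous, and obey
$$\inf_{x,\,|y|\le1}p_j(y\mid x)>0,\qquad \sup_{x,y}\,(1+|y|)^{K+2}p_j(y\mid x)<\infty.$$
Distances are measured in this weighted supremum norm.
- **Gaussian HNMs $\mathcal N$.** Here $K\ge2$, $G=G^1\cup G^2$, and $G^k$ has no edges for $k\ge3$. The models are (4) with Gaussian noise and bounded continuous $m_j$ and $\log v_j$, under the supremum norm.
- **HNMs with unknown noise $\mathcal H$.** Here $K=2$. The models are as in $\mathcal N$, but $E_j$ may have any standardized, positive, continuous density $\varphi_j$ with $y^4\varphi_j(y)\to0$ at infinity. Noise densities carry the norm $\sup_y(1+|y|)^4|\varphi(y)|$.

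**Theorem 3.7 (Genericity).** *In each of $\mathcal R$, $\mathcal N$ and $\mathcal H$, the faithful models form an open dense set.*

The proof is in Appendix C. We can now state what is identifiable.

**Theorem 3.8 (Exact identifiability).** *Let $P$ be faithful to $\mathcal G$. For any moment graph $\mathcal G'$ of order $K$ on $V$, the following are equivalent.*

1. *$G$ and $G'$ have the same skeleton and v-structures, the same nodes are marked, and every marked node has the same parent sets $\mathrm{pa}^0,\dots,\mathrm{pa}^K$ in both.*
2. *$\mathcal P(\mathcal G')=\mathcal P(\mathcal G)$.*
3. *$P$ is faithful to $\mathcal G'$.*

*Proof sketch.* By case (a), conditioning on a descendant destroys every missing moment. Hence no child of a marked node can be mistaken for a parent. Conversely, mistaking a parent for a child destroys either a v-structure or a missing moment. Appendix D gives the details. ∎

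We call such moment graphs *equivalent*. By statement 2, no observational method can distinguish them without further assumptions.

**Corollary 3.9.** *Under Assumption 3.6, the skeleton of every $G^k$ and the direction of every edge at a marked node are identifiable. The whole moment graph is identifiable if and only if no covered edge of $G$ joins two unmarked nodes.*

**Remark 3.10 (One missing moment, one intervention).** Suppose that we observe a Bayesian network and also intervene separately on each node of a set $M$. The DAGs that remain indistinguishable are the Markov equivalent ones with the same parents at each node of $M$ [8]. Theorem 3.8 gives this class from observations alone, with $M$ the set of marked nodes.

**Remark 3.11 (What Gaussianity contributes).** View a Gaussian HNM at order $K=3$. Its third cumulants vanish, so every node with a parent is marked. By Theorem 3.7 and Corollary 3.9, a generic Gaussian HNM is fully identified, even against non-Gaussian competitors. For generic models, the only consequence of Gaussianity that is needed is one missing moment.

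## 4 Proposed Method

### 4.1 Sparsest Shared Ordering

Let $\pi$ be an ordering of the observed nodes, and let $\mathrm{pre}(j)$ be the set of predecessors of $j$. For $0\le k\le K$, define $G^k_\pi$ by

$$
i\to j\ \text{ in }G^k_\pi\iff i\in\mathrm{pre}(j)\ \text{ and }\ j\perp_k i\mid \mathrm{pre}(j)\setminus\{i\}\ \text{ fails}.
$$

Thus $G^1_\pi$ and $G^2_\pi$ record the relevant variables in nonparametric mean and variance regressions. Put $\mathcal G_\pi=(G^0_\pi,\dots,G^K_\pi)$ and let $|\cdot|$ count edges. The following rule adapts the sparsest-permutation principle of Raskutti and Uhler [16].

**Theorem 4.1.** *Let $P$ be faithful to $\mathcal G$, with all nodes observed. As $\pi$ ranges over the minimizers of $\sum_{k=0}^K|G^k_\pi|$, the graphs $\mathcal G_\pi$ range over exactly the equivalence class of $\mathcal G$. If $G=G^1\cup\dots\cup G^K$, the term $k=0$ may be omitted.*

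For a faithful model (4), mean and variance regressions therefore suffice. Neither a likelihood nor an independence test is needed.

### 4.2 Hidden Variables

Theorem 3.5 allows arbitrary conditioning sets, so it applies when only some nodes are observed.

**Theorem 4.2.** *Let $P$ be faithful to $\mathcal G$, let $O\subseteq V$ be the observed nodes, and let $Z\cup\{j\}\subseteq O$.*

1. *If $X_i$ and $X_j$ are dependent given $X_S$, but $j\perp_k i\mid S$ for some $k\ge1$, then $Z$ contains no descendant of $j$.*
2. *If $\mathbb E[X_j\mid X_Z]$ depends on $X_i$, but $j\perp_k i\mid S$ for some $k\ge2$, then $i\in\mathrm{pa}^1(j)\subseteq Z$. Moreover, for almost every $z$,*
$$\mathbb E[X_j\mid X_Z=z]=\mathbb E[X_j\mid \mathrm{do}(X_Z=z)].$$

*Suppose in addition that no hidden node is a mean parent of an observed node.*

3. *If $\pi$ minimizes $|G^1_\pi|$, then $G^1_\pi$ has the skeleton and v-structures of the mean graph induced on $O$.*
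4. *If $X_j$ depends on its observed non-descendants given its mean parents, then these non-descendants form the largest observed set $Z$ that satisfies the hypothesis of statement 1 for some $i\in Z$. Hence they, $\mathrm{pa}^1(j)$ and $f_{j,1}$ are identifiable.*

The hypotheses of statements 1 and 2 concern only the observed law. For two observed variables, statement 2 says that under faithfulness a nonconstant regression with constant residual variance is causal. Statements 3 and 4 allow arbitrary hidden confounding of variances and shapes, such as shared volatility. Such confounding can remove every conditional independence among the observed variables.

## 5 Related Work

### 5.1 Causal Discovery with Noise Models

Identifiability has been established for additive noise [9], Gaussian HNMs [4, 11, 20], more general location-scale models [10, 19], symmetric heteroscedastic noise [12], and conditionally parametric families [1]. These results restrict entire conditional laws. In return, they can orient edges between unmarked nodes that our larger model leaves undetermined. Our model restricts only finitely many moments, and the data determine which ones.

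Mesters et al. [14] use the asymmetry of mean independence to identify linear models with dependent disturbances. Zou et al. [21] use heteroscedasticity under hidden confounding in linear and partially linear models. Theorem 4.2 needs no linearity, although it may leave some edges unoriented.

### 5.2 Separation, Equivalence and Faithfulness

Theorems 3.5, 3.7 and 3.8 are the moment analogues of the completeness of d-separation [7], the genericity of faithfulness [2, 13], and the Verma–Pearl theorem [17]. Interpolating towards a witness to prove genericity follows [2, 13]. Here it needs a correction, since mixtures do not preserve cumulant constraints.

The closest equivalence theorem is due to Wu and Drton [18]. In linear Gaussian models with a known pattern of equal error variances, they also obtain Markov equivalence with certain parent sets fixed. Their constraints compare different nodes in a parametric model. Labelled DAGs [15] refine edges by the contexts in which they act, rather than by the moments on which they act.

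## 6 Conclusion

Moment causal graphs of every order have a complete separation criterion and an exact equivalence theory without any noise model. Each variable with a missing moment supplies the orientation information of one experiment.

The results concern the population distribution. Genericity is proved for the bounded classes of Section 3.3, while the other theorems need no boundedness. Finite-sample guarantees and a full description of equivalence with hidden variables remain open.

## References

1. J. Bodik and V. Chavez-Demoulin. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
2. P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.
3. D. R. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* 21, 1969.
4. Y. Chikahara. Moment matters: Mean and variance causal graph discovery from heteroscedastic observational data. *KDD*, 2026. arXiv:2602.23602.
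5. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
6. A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.
7. D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.
8. A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.
9. P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
10. A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.
11. I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.
12. Y. Lin et al. A skewness-based criterion for addressing heteroscedastic noise in causal discovery. *ICLR*, 2025.
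13. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
14. G. Mesters, A. Ribot, A. Seigal and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381.
15. J. Pensar, H. Nyman, T. Koski and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Min. Knowl. Discov.* 29, 2015.
16. G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7, 2018.
17. T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
18. J. Wu and M. Drton. Partial homoscedasticity in causal discovery with linear models. arXiv:2308.08959.
19. X. Xia, L. Chen, Y. Hu and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
20. N. Yin, T. Gao, Y. Yu and Q. Ji. Effective causal discovery under identifiable heteroscedastic noise model. *AAAI*, 2024.
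21. J. Zou, W. Li and W. Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

## A Soundness Proof

**Lemma A.1.** *The following hold given $S$, for $1\le k\le K$.*

1. *If $i$ is $k$-connected to $j$, it is d-connected to $j$.*
2. *If $i$ is d-connected to a $k$-twin of $j$, it is $k$-connected to $j$.*
3. *If $G=G^1\cup\dots\cup G^K$ and $i$ is d-connected to $j$, it is $r$-connected to $j$ for some $r\ge1$.*

*Proof.* An active path from $i$ to a twin gives one to $j$: stop at $j$ if the path visits it, and otherwise replace the twin by $j$. This proves statement 1. It also proves statement 2, since a single $k$-twin is a $k$-cluster.

In statement 3, we may assume that $Z$ contains no descendant of $j$. An active path from $i$ must then end with an edge into $j$. Otherwise, following its arrows from $j$ would lead to a collider or to $i$, and hence to a descendant in $Z$. The last edge lies in some $G^r$, so the path also leads to an $r$-twin. ∎

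*Proof of soundness in Theorem 3.5.* Let $i$ be $k$-separated from $j$ given $S$. If $k=0$, or if $Z$ contains a descendant of $j$, the two nodes are d-separated and the claim follows.

Otherwise $Z$ is contained in the set $N$ of non-descendants of $j$. By the Markov property and (3),

$$
\kappa_r(X_j\mid X_N)=F_r:=f_{j,r}(X_{\mathrm{pa}^r(j)}).
$$

Equation (2) becomes

$$
\kappa_k(X_j\mid X_Z)=\sum_\tau\kappa\big(F_{|B|}:B\in\tau\mid X_Z\big). \tag{5}
$$

All terms exist by Hölder's inequality, since $F_r\in L^{K/r}$.

Fix $\tau$. For each $B\in\tau$, add a $|B|$-twin carrying the variable $F_{|B|}$. Each twin is a function of its parents, so d-separation in the enlarged DAG implies conditional independence.

If the twins do not form a cluster, they split into two groups that are independent given $X_Z$, and the term vanishes. If they form a cluster, all of them are d-separated from $i$ given $S$. Their joint law given $X_Z$ then depends only on $X_S$, and so does the term. ∎

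## B Completeness Proof

Let $\mathcal C$ be $\mathcal R$ or $\mathcal N$, and put $W=V\setminus Z$. In these classes, conditional expectations have the continuous versions

$$
\mathbb E[g\mid x_Z]=\frac{M_g(x_Z)}{M_1(x_Z)},\qquad M_g(x_Z)=\int g\prod_{v\in V}p_v\,dx_W. \tag{6}
$$

Let $z=0\in\mathbb R^Z$. Let $z'$ agree with $z$ except that $z'_i=\zeta\neq0$, where $\zeta$ will be chosen. Since densities are positive, completeness follows from the next statement.

**Proposition B.1.** *If $i$ is $k$-connected to $j$ given $S$ and $k\ge1$, then $\kappa_k(X_j\mid z)\ne\kappa_k(X_j\mid z')$ for some $\zeta$ and some model in $\mathcal C$. For $k=0$, the same holds with $\kappa_k$ replaced by the probability of some event $\{X_j\in A\}$.*

The proof has four steps. We translate d-connection into a statement about blocks of nodes, reduce to finite arrays, force each block to carry one bit, and compute the cumulants.

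Let $\phi$ be the standard Gaussian density. Let $B_r$ be the polynomial expressing the $r$-th moment in terms of cumulants. Fix continuous functions $\psi_1,\dots,\psi_K$, supported in $[-1,1]$, with $\int y^l\psi_r(y)\,dy=\delta_{lr}$ for $0\le l\le K$.

### B.1 Blocks and Handles

Define subsets $I(u)\subseteq W\cup\{i\}$ recursively by

$$
I(u)=\emptyset\ \ (u\in S),\qquad I(i)=\{i\},\qquad I(u)=\{u\}\cup I(\mathrm{pa}(u))\ \ (u\in W),
$$

where $I(A)=\bigcup_{u\in A}I(u)$. For any node $v$, including an added childless node, put

$$
I_v=I(\mathrm{pa}(v)),\qquad J_v=I_v\cap W.
$$

Thus $I_v$ consists of the nodes of $W\cup\{i\}$ that have a nontrivial directed path to $v$ with interior in $W$.

The *blocks* are the classes of the finest partition of $W$ in which each $J_v$, $v\in Z$, lies within one class. A node $v\in Z$ is a *handle* of a block $C$ if $\emptyset\ne J_v\subseteq C$ and either $v=i$ or $i\in I_v$.

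**Lemma B.2.** *Let $t,t'$ be added childless nodes.*

1. *If $t$ and $t'$ are d-connected given $Z$, some block meets both $J_t$ and $J_{t'}$.*
2. *If $i$ is d-connected to $t$ given $S$, then $I_t$ contains $i$ or meets a block that has a handle. The same holds with $j$ and $I(j)$ in place of $t$ and $I_t$.*
3. *In case (a) of Definition 3.3, the block of $j$ has a handle.*

*Proof.* Replace each collider of an active path by a round trip to the nearest conditioning node at or below it. This gives a walk whose colliders are in the conditioning set and whose other interior nodes are not. Cut the walk at its colliders. A piece with interior in $W$ and arrowheads at both ends $v,v'$ has a top node in $J_v\cap J_{v'}$.

In statement 1, every piece has this form. The top nodes of consecutive pieces lie in a common $J_v$ with $v\in Z$, so all top nodes lie in one block.

In statement 2, start the walk at $t$ and stop at its first visit to $i$. Every piece except possibly the last has the above form. If the last does too, then $i$ is a handle of a block meeting $J_t$. Otherwise the last piece is a directed path from $i$ to its other end $v$, so $i\in I_v$. Then either $v=t$, or $v$ is a handle of a block meeting $J_t$. For the claim about $j$, add a node $t$ whose only parent is $j$.

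In statement 3, a shortest directed path from $j$ to $Z$ ends at some $v\in Z$ with $I(j)\subseteq I_v$. Hence $I(j)\cap W$ lies in the block of $j$. If $i\in I(j)$, then $v$ is a handle of this block. Otherwise apply statement 2. ∎

### B.2 Reduction to Finite Arrays

Each node $u$ will send its children a *message*

$$
D_u=c_u(X_u)\in\mathcal D_u:=\{0,1\}^{I(u)},
$$

where the *decoder* $c_u$ is measurable. Messages from $S$ are empty, and we fix $c_i(0)=0$ and $c_i(\zeta)=1$. On receiving $s=D_{\mathrm{pa}(v)}$, node $v$ draws $X_v$ from a density $q_{v,s}$. The family $(q_{v,s})_s$ is *admissible* in the following cases.

- For $\mathcal R$: $q_{v,s}=\phi+h_{v,s}>0$, where $h_{v,s}$ is continuous, compactly supported, and has vanishing moments of orders $0,\dots,K$.
- For $\mathcal N$: $q_{v,s}$ is Gaussian. Its mean $\mu$ depends only on the messages of $\mathrm{pa}^1(v)$, and its standard deviation $\sigma$ only on those of $\mathrm{pa}^2(v)$.

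For each $u\in W$, fix an admissible family such that the functions $y^rq_{u,s}(y)$, over all $s$ and $0\le r\le K$, are linearly independent.

Such families exist. For $\mathcal R$, take small nonzero $h_{u,s}$ with disjoint supports. A relation $\sum_sP_s(\phi+h_{u,s})=0$ with polynomials $P_s$ gives $\sum_sP_s=0$ outside the supports, hence everywhere, and then each $P_s=0$. For $\mathcal N$, take $\mu$ and $\sigma$ injective. The Gaussians are then distinct, and polynomial multiples of distinct Gaussians are independent by comparison of their growth at $+\infty$.

The decoders determine an *array*

$$
T^r_u(w\mid s)=\int_{\{c_u=w\}}y^rq_{u,s}(y)\,dy,\qquad u\in W,\ 0\le r\le K.
$$

It lies in the affine space $\mathcal T$ defined by $\sum_wT^r_u(w\mid s)=\int y^rq_{u,s}$. For a function $g$ of the messages,

$$
M_{gX_j^r}(z)=\sum_{D_W}g(D)\,T^r_j(D_j\mid D_{\mathrm{pa}(j)})\prod_{u\in W\setminus\{j\}}T^0_u(D_u\mid D_{\mathrm{pa}(u)})\prod_{v\in Z}q_{v,D_{\mathrm{pa}(v)}}(z_v), \tag{7}
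$$

and likewise at $z'$. We use (6) and (7) to define conditional expectations for every $T\in\mathcal T$ with nonzero denominators, whether or not $T$ comes from decoders.

**Lemma B.3.** *Fix $\zeta$ and admissible families at the nodes of $Z$. Let $\Delta$ be a polynomial in quantities $\mathbb E[g(D)X_j^r\mid z]$ and $\mathbb E[g(D)X_j^r\mid z']$. If $\Delta\neq0$ at some $T\in\mathcal T$, then $\Delta\ne0$ for some model in $\mathcal C$, with $D_u=c_u(X_u)$ for suitable decoders.*

*Proof.* We first show that the arrays given by decoders contain a nonempty open subset of $\mathcal T$. Let

$$
\bar T^r_u(w\mid s)=|\mathcal D_u|^{-1}\int y^rq_{u,s}.
$$

By linear independence, there are bounded functions $e_{u,s,r}$ dual to the functions $y^rq_{u,s}$. For $T\in\mathcal T$ near $\bar T$, put

$$
\chi_{u,w}=|\mathcal D_u|^{-1}+\sum_{s,r}\big(T^r_u(w\mid s)-\bar T^r_u(w\mid s)\big)e_{u,s,r}.
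$$

These functions are nonnegative, sum to one over $w$, and satisfy $\int\chi_{u,w}\,y^rq_{u,s}=T^r_u(w\mid s)$.

The Dvoretzky–Wald–Wolfowitz theorem [6] states the following. Given finitely many integrable functions $f_l$ on $\mathbb R$ and a finite measurable partition of unity $(\chi_w)$, there is a measurable partition $(A_w)$ of $\mathbb R$ with $\int_{A_w}f_l=\int\chi_wf_l$ for all $w,l$. It supplies decoders with array $T$.

After clearing denominators, $\Delta$ is a nonzero polynomial on $\mathcal T$. It is therefore nonzero for some choice of decoders.

It remains to make the mechanisms continuous. Choose continuous partitions of unity $\chi^n_{u,w}$ that converge almost everywhere to $1\{c_u=w\}$ for $u\in W$, and equal it at $0$ and $\zeta$ for $u=i$. Average over $s$ with weights $\prod_{u\in\mathrm{pa}(v)}\chi^n_{u,s_u}(x_u)$. For $\mathcal R$, average the densities $q_{v,s}$, which share their first $K$ moments. For $\mathcal N$, average $\mu$ and $\log\sigma$. The resulting models lie in $\mathcal C$, and their integrals (6) converge to (7) by dominated convergence. ∎

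### B.3 One Bit per Block

Given $\theta_u\in(0,1)$ for $u\in W$, define a *copy array* as follows. Under $T^0_u$, node $u$ copies each bit indexed by $I_u$ from a fixed parent that carries it, and appends a fresh bit $b_u\sim\mathrm{Bernoulli}(\theta_u)$. Set

$$
T^r_u(w\mid s)=T^0_u(w\mid s)\int y^rq_{u,s}.
$$

All messages are now subvectors of a single vector $b\in\{0,1\}^{W\cup\{i\}}$, where $b_i=0$ at $z$ and $b_i=1$ at $z'$. By (7), the law of $b_W$ given $z$ is proportional to

$$
\prod_{u\in W}\theta_u^{b_u}(1-\theta_u)^{1-b_u}\prod_{v\in Z}\ell_v(b_{J_v}),\qquad \ell_v=q_{v,D_{\mathrm{pa}(v)}}(z_v). \tag{8}
$$

Write $\ell'_v$ for the corresponding factors at $z'$.

**Lemma B.4.** *Choose either a handle $v^*$ of a block $C^*$, or no handle. There is a positive $\rho\ne1$ such that, for every $\eta>0$, some sequence of values $\zeta$, admissible families at $Z$ and copy arrays has the following limit.*

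- *Given $z$, the vector $b_W$ is constant on blocks, and the block values are independent bits, each with odds $\eta$ of being $1$.*
- *Given $z'$, the same holds, except that $C^*$ has odds $\rho\eta$ if a handle was chosen.*

*Proof.* Nodes with $J_v=\emptyset$ contribute constants to (8). For every other $v\in Z$, we find a product $a_v$ of positive functions of single bits such that

$$
a_v\ell_v\longrightarrow 1\{b\text{ is constant on }J_v\}.
$$

We also arrange that $a_v\ell'_v$ has the same limit, except that for $v=v^*$ its limits at the two constant configurations are positive and unequal. This suffices. The factors $a_v$, and a factor $\eta^{b_u}$ for one node $u$ in each block, can be absorbed into the $\theta_u$. The number $\rho$ is the ratio of the two limits at $v^*$.

*Class $\mathcal R$.* Take $\zeta=1$. The values $q_{v,s}(0)$ and $q_{v,s}(1)$ can be any positive numbers: alter $\phi$ on sufficiently small neighbourhoods of these points, and restore the moments by a small correction supported elsewhere. Hence the required limits can be prescribed with $a_v=1$.

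*Class $\mathcal N$.* Let $J^r=I(\mathrm{pa}^r(v))\cap W$, so that $J_v=J^1\cup J^2$. Put

$$
\mu_0=\sigma_0=1,\qquad \mu_1=\sigma_1=n.
$$

Use the mean $\mu_\alpha$ when $b\equiv\alpha$ on $J^1$, and the standard deviation $\sigma_\beta$ when $b\equiv\beta$ on $J^2$. An empty set counts as identically $0$. If $b$ is not constant on $J^1$ or on $J^2$, set the corresponding parameter to $n'$. The likelihood of these configurations tends to zero as $n'\to\infty$ with $n$ fixed, and we take this limit first. The remaining likelihoods are

$$
Q_{\alpha\beta}=\phi(\mu_\alpha/\sigma_\beta)/\sigma_\beta .
$$

At $v^*$ we create a difference between $z$ and $z'$ in one of two ways.

- *Shift.* If $v^*=i$, take $\zeta=-1$. If $i\in I(\mathrm{pa}^1(v^*))$, add $b_i$ to the mean. In both cases, passing to $z'$ replaces $\mu_\alpha$ by $\mu_\alpha+1$ in $Q$.
- *Halving.* Otherwise $i\in I(\mathrm{pa}^2(v^*))$, and we halve $\sigma_0$ when $b_i=1$.

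All other nodes of $Z$ ignore $b_i$. Unless $v^*=i$, we let $\zeta\to0$ before any other limit, so that $\ell'_i/\ell_i\to1$.

Suppose that $J^1$ or $J^2$ is empty, and take $n=2$. Only the two constant configurations remain, and a one-bit factor makes both likelihoods equal to $1$ at $z$. At $v^*$ their ratio changes as follows.

| Case | At $z$ | After shift | After halving |
|---|---|---|---|
| $J^2=\emptyset$: $Q_{10}/Q_{00}$ | $e^{-3/2}$ | $e^{-5/2}$ | $e^{-6}$ |
| $J^1=\emptyset$: $Q_{01}/Q_{00}$ | $\tfrac12e^{3/8}$ | $\tfrac12e^{3/2}$ | $\tfrac14e^{15/8}$ |

Suppose that both sets are nonempty, and let $n\to\infty$. Rescale the rows and columns of $Q$ so that its diagonal entries are $1$ and both off-diagonal entries equal

$$
\sqrt{\frac{Q_{01}Q_{10}}{Q_{00}Q_{11}}}=\frac{\sqrt{\phi(1/n)\phi(n)}}{\phi(1)}\longrightarrow0 .
$$

The row factor is a function of one bit in $J^1$, and the column factor is a function of one bit in $J^2$. Their product is $a_v$.

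At $v^*$, passing to $z'$ multiplies $Q_{00}$ by $e^{-3/2}$ or $2e^{-3/2}$, neither of which is $1$. It multiplies $Q_{01}$ and $Q_{11}$ by $1+o(1)$, and it does not increase $Q_{10}$. This gives the required limits. ∎

### B.4 Proof of Proposition B.1

**The case $k=0$.** By Lemma B.2(2), the message $D_j$ contains $b_i$ or a bit from a block with a handle. In the second case choose that handle. By Lemma B.4, the mean of this bit differs between $z$ and $z'$ for some copy array. Lemma B.3 transfers the difference to a model in $\mathcal C$, where the bit is a function of $X_j$.

**Case (a).** By Lemma B.2(3), the block of $j$ has a handle. Lemma B.4 gives a copy array $T$ with

$$
\mathbb E[b_j\mid z]\ne\mathbb E[b_j\mid z'].
$$

Form $T'$ by adding $(w_j-\theta_j)T^0_j(w\mid s)$ to $T^k_j(w\mid s)$, where $w_j$ is the fresh bit of $w$. The added terms sum to zero over $w$, so $T'\in\mathcal T$.

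By (7), this change adds $\mathbb E[b_j\mid\cdot\,]-\theta_j$ to the $k$-th conditional moment of $X_j$ and leaves the lower moments unchanged. It therefore adds the same amount to $\kappa_k$. Hence $\kappa_k(X_j\mid z)-\kappa_k(X_j\mid z')$ cannot vanish at both $T$ and $T'$. Apply Lemma B.3.

**Case (b).** Let $t_1,\dots,t_m$ be a $k$-cluster with orders $r_1,\dots,r_m$, where $t_1$ is d-connected to $i$ given $S$. Put

$$
g_a=\prod_{u\in J_{t_a}}b_u,
$$

read from the messages of $\mathrm{pa}^{r_a}(j)$. If $i\in I_{t_1}$, multiply $g_1$ by $1-b_i$ and choose no handle. Otherwise, by Lemma B.2(2), choose a handle of a block meeting $J_{t_1}$.

Let $L$ be the number of blocks meeting $\bigcup_aJ_{t_a}$. We evaluate (1) in the limit of Lemma B.4. Given $z$, the one-part partition contributes $\eta^L(1+O(\eta))$. In any other partition, two different parts contain twins that are d-connected given $Z$, because the twins form a cluster. By Lemma B.2(1), these parts share a block, so the contribution is $O(\eta^{L+1})$. Thus

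$$
\kappa(g_1,\dots,g_m\mid z)=\eta^L(1+O(\eta)).
$$

Given $z'$, the cumulant is $0$ if $i\in I_{t_1}$, and is $\rho\eta^L(1+O(\eta))$ otherwise. For small $\eta$, some copy array therefore has

$$
\delta:=\kappa(g_1,\dots,g_m\mid z)-\kappa(g_1,\dots,g_m\mid z')\ne0 .
$$

By Lemma B.3, $\delta\neq0$ in some model of $\mathcal C$. By the averaging used in that lemma, we may also take each $g_a$ to be a bounded continuous function of $x_{\mathrm{pa}^{r_a}(j)}$.

Since $Z$ contains no descendant of $j$, the law of $X_{\mathrm{pa}(j)}$ given $X_Z$ does not involve $p_j$. We may thus replace $p_j$ without changing $\delta$. For small $\lambda\in\mathbb R^m$, choose a mechanism with cumulants

$$
f_{j,r}=\kappa_r(\phi)+\sum_{a:\,r_a=r}\lambda_ag_a,\qquad 1\le r\le K .
$$

In $\mathcal R$, take

$$
p_j=\phi+\sum_{r=1}^K\Big(B_r(f_{j,1},\dots,f_{j,r})-\int y^r\phi\Big)\psi_r .
$$

In $\mathcal N$, twins of order above $2$ are isolated and cannot occur in our cluster, so take $m_j=f_{j,1}$ and $v_j^2=f_{j,2}$.

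By (5), the difference $\kappa_k(X_j\mid z)-\kappa_k(X_j\mid z')$ is a polynomial in $\lambda$. Constants drop out of cumulants with two or more arguments. Hence, by multilinearity, the coefficient of $\lambda_1\cdots\lambda_m$ is

$$
\frac{k!}{r_1!\cdots r_m!}\,\delta\neq0 .
$$

The polynomial is therefore nonzero at arbitrarily small $\lambda$. This proves Proposition B.1 and completes the proof of Theorem 3.5. ∎

## C Genericity Proof

*Proof of Theorem 3.7.* There are finitely many statements $j\perp_k i\mid S$. It suffices to show that each one with $i$ $k$-connected to $j$ fails on an open dense set.

**Openness.** In each class, the mechanisms are bounded by a multiple of $(1+|y|)^{-K-2}$, locally uniformly in the model. By dominated convergence, $\kappa_k(X_j\mid x_Z)$ and $P(X_j\in A\mid x_Z)$ are continuous in $x_Z$ and in the model. The statement fails exactly when the relevant quantity differs at two points that differ only in coordinate $i$. This is an open condition.

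**Density.** Let $p^*$ be a model from Proposition B.1, taken in $\mathcal N$ when the class is $\mathcal H$. Clear denominators in the difference that it makes nonzero. This gives a polynomial $\Delta$ in finitely many integrals (6), with $\Delta(p^*)\ne0$. Let $p$ be any model in the class.

*Class $\mathcal R$.* Let $f_v$ and $f^*_v$ be the cumulant vectors of $p_v$ and $p^*_v$. Put $f^t_v=(1-t)f_v+tf^*_v$ and

$$
p^t_v=(1-t)p_v+tp^*_v+\sum_{r=1}^K\big[B_r(f^t_v)-(1-t)B_r(f_v)-tB_r(f^*_v)\big]\psi_r .
$$

This signed kernel has mass one and cumulants $f^t_v$, so it satisfies (3). It is polynomial in $t$, with $p^0=p$ and $p^1=p^*$.

The correction is uniformly $O(t)$ and is supported where $p_v$ is bounded below. Hence $p^t\in\mathcal R$ for small $t>0$, and $p^t\to p$. Finally, $\Delta(p^t)$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$.

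*Class $\mathcal N$.* Interpolate $m_v$ and $\log v_v$ linearly between $p$ and $p^*$. These functions are bounded. For $t$ in a complex neighbourhood of $[0,1]$, the means stay bounded, and the inverse variances stay bounded with real parts bounded below by a positive constant. The integrands in (6) are then holomorphic in $t$ and have a common integrable bound. Thus $\Delta(p^t)$ is analytic and not identically zero, so it is nonzero for all small $t>0$.

*Class $\mathcal H$.* Standardized finite Gaussian mixtures are dense among the permitted noise densities: cut off the tails, convolve with a narrow Gaussian, take a Riemann sum, and standardize. We may therefore assume that $p$ has such noises. Interpolate the means, log-scales and noise densities linearly. Each integrand is a finite sum of integrands of the previous type, with coefficients polynomial in $t$, so the same argument applies. ∎

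## D Identifiability Proofs

Throughout, $P$ is faithful to $\mathcal G$. Write $G^k[O]$ for the subgraph of $G^k$ induced on $O\subseteq V$.

**Lemma D.1.** *For every ordering $\pi$ of $O$ and $0\le k\le K$, the skeleton of $G^k_\pi$ contains that of $G^k[O]$. If the skeletons are equal, so are the v-structures.*

*Proof.* We treat $k\ge1$. For $k=0$, the d-connections below already suffice.

Let $u\to v$ be an edge of $G^k[O]$. If $u$ precedes $v$, then $u$ is a parent of a $k$-twin of $v$, and Lemma A.1(2) applies. If $v$ precedes $u$, then $u$ has the adjacent descendant $v$ among its predecessors, and case (a) applies. Either way, the pair is adjacent in $G^k_\pi$.

Now let the skeletons be equal. Take an unshielded triple $a-c-b$ with $a$ preceding $b$, and suppose that $c$ is a collider in exactly one of the two graphs. Then $c$ precedes $b$ if and only if it is a collider in $G^k$. So the path is active in $G$ given $\mathrm{pre}(b)\setminus\{a\}$.

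If $c\to b$ in $G^k$, the path also leads to a $k$-twin of $b$. If $b\to c$, then $c$ or $a$ is a descendant of $b$ that precedes it. In both cases $a$ is $k$-connected to $b$. Hence $a$ and $b$ are adjacent in $G^k_\pi$, a contradiction. ∎

*Proof of Theorems 3.8 and 4.1.* If $\pi$ is a topological ordering of $G$, the Markov property and (3) give $G^k_\pi\subseteq G^k$. By Lemma D.1, $\mathcal G_\pi=\mathcal G$. Thus topological orderings are minimizers, and an ordering is a minimizer exactly when every $G^k_\pi$ has the skeleton of $G^k$.

Add to Theorem 3.8 a statement 4: *$\mathcal G'=\mathcal G_\pi$ for some minimizer $\pi$.* We prove that all four statements are equivalent.

**1 ⇒ 2.** The two DAGs have the same Markov laws. Constraint (3) is vacuous at unmarked nodes and identical at marked ones.

**2 ⇒ 3.** By Theorem 3.5, equal models have the same separation statements.

**3 ⇒ 4.** Apply the first paragraph of this proof to $\mathcal G'$.

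**4 ⇒ 1.** All the skeletons agree. By Lemma D.1, $G$ and $G^0_\pi$ also have the same v-structures. Let $i\to j$ be an edge of $G$ that is absent from some $G^k$. Then $i$ and $j$ are not adjacent in $G^k_\pi$. We draw three consequences.

First, $i$ precedes $j$, since otherwise case (a) would make them adjacent. So every edge that is absent from some $G^k$ keeps its direction, and the same nodes are marked in $\mathcal G$ and $\mathcal G_\pi$.

Second, no child of $j$ precedes $j$, again by case (a).

Third, no parent $u$ of $j$ follows $j$. Suppose that one did. By the first consequence, $u\to j$ lies in $G^k$. Since v-structures are preserved, $u$ is adjacent to $i$ in $G$. For a $k$-twin $t$ of $j$, the path $i-u\to t$ is then active given $\mathrm{pre}(j)\setminus\{i\}$. This puts $i\to j$ in $G^k_\pi$, a contradiction.

Hence every marked node keeps its parents. As all skeletons agree, it keeps each of its sets $\mathrm{pa}^k$.

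Finally, suppose that $G=G^1\cup\dots\cup G^K$. By Lemma A.1, $G^0_\pi=G^1_\pi\cup\dots\cup G^K_\pi$ for every $\pi$. Correct skeletons for all $k\ge1$ then force the correct skeleton for $k=0$. Omitting that term does not change the minimizers. ∎

*Proof of Corollary 3.9.* Equivalent moment graphs have the same skeletons and the same parents at marked nodes, which gives the first claim.

A covered edge between unmarked nodes lies in every $G^k$. Reversing it in all of them gives a different equivalent moment graph.

Conversely, let $\mathcal G'\ne\mathcal G$ be equivalent to $\mathcal G$. Then $G'\neq G$, so some covered edge of $G$ is reversed in $G'$. Both endpoints have different parents in the two DAGs, so both are unmarked. ∎

*Proof of Theorem 4.2.*

**Statement 1.** Dependence implies d-connection. If $Z$ contained a descendant of $j$, case (a) and faithfulness would contradict $j\perp_k i\mid S$.

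**Statement 2.** By statement 1, $Z$ contains no descendant of $j$. By soundness, $i$ is d-connected given $S$ to a $1$-twin of $j$. If some mean parent of $j$ lay outside $Z$, then $k$ copies of the $1$-twin would be d-connected through it and would form a $k$-cluster. Faithfulness would then contradict $j\perp_k i\mid S$.

Hence $\mathrm{pa}^1(j)\subseteq Z$, and (5) gives $\mathbb E[X_j\mid X_Z]=f_{j,1}(X_{\mathrm{pa}^1(j)})$. This depends on $X_i$, so $i\in\mathrm{pa}^1(j)$. An intervention on $X_Z$ keeps the mechanism of $j$ and fixes all its mean parents, so it gives the same mean.

**Statement 3.** Restrict a topological ordering of $G$ to $O$. The predecessors of each observed node are non-descendants and include its mean parents, so $G^1_\pi\subseteq G^1[O]$. By Lemma D.1, every minimizer has the skeleton of $G^1[O]$, and hence its v-structures.

**Statement 4.** Let $N$ be the set of observed non-descendants of $j$. Then $\mathbb E[X_j\mid X_N]=f_{j,1}(X_{\mathrm{pa}^1(j)})$. Since the density is positive, conditional independence has the intersection property. So for some $i\in N\setminus\mathrm{pa}^1(j)$, the variables $X_i$ and $X_j$ are dependent given $X_{N\setminus\{i\}}$.

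Thus $N$ satisfies the hypothesis of statement 1 with $k=1$. By that statement, it contains every other observed set that does. Regressing $X_j$ on $X_N$ gives $f_{j,1}$, which by faithfulness depends on exactly the variables in $\mathrm{pa}^1(j)$. ∎
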